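# Source-Optimal Training is Transfer-Suboptimal at Every Sample Size and for Every Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the mismatch between source-optimal and transfer-optimal regularization in L2-SP ridge regression, found by Hedges in an isotropic asymptotic model, holds at every sample size and for arbitrary source and target designs. Unless the source task is best served by no penalty, almost every target has a unique optimal source penalty, and that penalty is not source-optimal. The direction of the mismatch reverses at a single value of the task alignment $\rho$. This value is exactly $1$ for every smooth convex source loss on isotropic Gaussian data. It is also exactly $1$ for ridge regression on arbitrary designs with isotropic random signals. For fixed signals that favor the leading eigendirections it exceeds $1$ in high dimensions, so even identical tasks call for extra regularization. We also study uniqueness for every $\rho$. For an isotropic Gaussian source it holds once sample size and dimension differ by an absolute constant, and it can fail when they are equal. In high dimensions it holds for all target covariances when the source condition number is at most $2$, and this constant is sharp.

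## 1 Introduction

### 1.1 Background and Motivation

How strongly should a model be regularized when it will later be fine-tuned? Hedges [7] studied this question for ridge pretraining followed by L2-SP fine-tuning [9], which penalizes distance to the pretrained weights. Theorem 3.8 and Corollary 3.9 of [7] concern isotropic data in the proportional limit. They state that the transfer-optimal source penalty is unique, larger than the source-optimal penalty when $0<\rho<1$, and smaller when $\rho>1$. More general covariances and noise models are left open there.

The closest subsequent work is by Shabanzadeh, Wu, and Mondelli [12]. They derive a deterministic equivalent for the transfer risk under general covariances and optimize its scaling exponent for power-law spectra. Our question is the location of the exact minimizer, which the exponent does not determine. Boharon and Dar [1] rescale least-squares pretrained models on the target side. Han et al. [6] observe that stronger weight decay in pretraining can improve fine-tuned language models.

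For one-stage ridge regression, Dobriban and Wager [3] identified the optimal penalty under isotropic random signals. Patil, Du, and Tibshirani [10, Proposition 3] showed that covariate shift leaves it unchanged, which is essentially the case $\rho=1$ of our Theorem 3.4. That paper and Wu and Xu [16] also give conditions for the optimal penalty to be positive or negative. We compare it with the source optimum instead of with zero. Stephenson et al. [13] showed that a nearly flat spectrum makes the leave-one-out loss quasiconvex under further conditions. Our Theorem 3.6 is in a similar spirit, for a different objective.

### 1.2 Setup and Overview of Results

We keep the two-stage procedure of [7] and strengthen each of its three conclusions.

* **Mismatch.** Theorem 3.2 proves generic mismatch and a single reversal for fixed signals, arbitrary designs, and all sample sizes.
* **Direction.** Theorems 3.3 and 3.4 place the reversal at $\rho=1$ in finite samples, for general convex losses and for general designs respectively. Theorem 3.4 also bounds the size of the mismatch. Theorem 3.7 shows that anisotropy can move the reversal above $1$.
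* **Uniqueness.** Theorems 3.5 and 3.6 prove uniqueness for every alignment and show where it fails.

We do not use the asymptotic risk formula of [7]. Observation 3.5 there replaces a squared resolvent by the square of its deterministic equivalent, which omits a term of leading order. As a result, the boundary in Corollary 3.7 of [7] diverges in the ridgeless limit, although the exact boundary in its Corollary 3.4 is finite. Our Theorems 3.4 and 3.5 confirm the qualitative conclusions of [7] for the exact risk.

Section 2 fixes the model, Section 3 states the results, and Section 4 discusses them. All proofs are in the Appendix.

## 2 Preliminaries

Task 0 is the source and Task 1 is the target. For $i=0,1$, let $X_i$ be an $n_i\times p$ matrix, random or fixed, with finite second moments and $\Sigma_i=\mathbb E[X_i^\top X_i]/n_i\succ0$. Its rows need not be independent. The responses are
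$$y_i=X_iw_i+\epsilon_i,\qquad \mathbb E[\epsilon_i\mid X_i]=0,\qquad \operatorname{Cov}(\epsilon_i\mid X_i)=\sigma_i^2I,$$
with $\sigma_0>0$ and $w_0\ne0$. The two datasets are independent. The alignment is $\rho=\langle w_0,w_1\rangle/\|w_0\|^2$.

Fix $\lambda_1>0$, and write $S=X_0^\top X_0$ and $M=(X_1^\top X_1+\lambda_1I)^{-1}$. The source and transfer estimators are
$$\hat\beta_0(\lambda)=(S+\lambda I)^{-1}X_0^\top y_0,\qquad \hat\beta_1(\lambda)=M\big(X_1^\top y_1+\lambda_1\hat\beta_0(\lambda)\big).$$
We allow $\lambda\in[0,\infty]$, with $\hat\beta_0(0)=X_0^+y_0$ and $\hat\beta_0(\infty)=0$. The risks are
$$R_i(\lambda)=\mathbb E\|\hat\beta_i(\lambda)-w_i\|_{\Sigma_i}^2,\qquad \|v\|_\Sigma^2=v^\top\Sigma v.$$
Thus $R_1(\infty)$ is the risk of training from scratch with penalty $\lambda_1$. A minimizer $\lambda_S$ of $R_0$ is *source-optimal*. A minimizer $\lambda^*$ of $R_1$ is *transfer-optimal*.

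Some results assume that the problem is *balanced*, meaning that one of the following holds.

* **(B1)** The designs are arbitrary. The signals are square-integrable random vectors, independent of the designs and noises, with $\mathbb E[w_0w_0^\top]=(r^2/p)I$ and $\mathbb E[w_1w_0^\top]=\rho(r^2/p)I$. This defines $r>0$ and $\rho$, and the risks are also averaged over the signals.
* **(B2)** The signals are fixed and $r=\|w_0\|$. The law of each design is invariant under permutations and sign changes of its columns.

Condition (B2) covers designs with i.i.d. symmetric entries, including the isotropic Gaussian model of [7].

## 3 Mathematical Results

### 3.1 Finite Sample Results

Fine-tuning enters only through one matrix. The following is a compact form of Lemma 3.2 of [7].

**Lemma 3.1.** Let $H=\lambda_1^2\,\mathbb E[M\Sigma_1M]\succ0$. For any estimator $\hat\beta_0$ computed from the source data, the transfer risk is $\mathbb E\|\hat\beta_0-w_1\|_H^2$ plus a constant that does not depend on $\hat\beta_0$.

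Let $v$ be the positive multiple of $H^{-1}w_0$ with $\langle w_0,v\rangle=\|w_0\|^2$. Every target has a unique decomposition $w_1=\rho v+w_\perp$ with $w_\perp\perp w_0$, and the coefficient $\rho$ is its alignment.

**Theorem 3.2 (arbitrary designs, fixed signals).** Fix $w_0$ and the laws of the designs and noises.

1. Fix $w_\perp$. If $\rho<\rho'$ have transfer-optimal penalties $\lambda$ and $\lambda'$, then $\lambda>\lambda'$ or $\lambda=\lambda'\in\{0,\infty\}$. The transfer-optimal penalty exists for all $\rho$ and is unique for all but countably many.
2. If $\lambda_S>0$ is source-optimal, then for each $w_\perp$ there is $\rho_c\in\mathbb R$ such that every $\lambda^*$ exceeds $\lambda_S$ when $\rho<\rho_c$, and every $\lambda^*$ is below $\lambda_S$ when $\rho>\rho_c$.
3. If $\lambda=0$ is not source-optimal, then for Lebesgue-almost every $w_1$ the transfer-optimal penalty is unique and is not source-optimal.

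We next locate the reversal. On isotropic data its location depends on neither the source loss nor the source label model.

**Theorem 3.3 (arbitrary convex loss).** Let both designs have i.i.d. $N(0,1)$ entries. Let the source examples $(x_j,y_j)$ be i.i.d., where $y_j$ has any conditional law that depends on $x_j$ only through $\langle x_j,w_0\rangle$. For $\lambda\in(0,\infty]$, replace the source estimator by
$$\hat\beta_0(\lambda)=\arg\min_\beta\ \sum_{j=1}^{n_0}\ell(y_j,x_j^\top\beta)+\lambda\|\beta\|^2 .$$
Assume that $\ell\ge0$ is convex and $C^2$ in its second argument, that $\mathbb E\,\ell(y_j,0)<\infty$, and that $\hat\beta_0(1)$ is not almost surely zero. Let $\lambda_S\in(0,\infty)$ be source-optimal.

* If $0<\rho<1$, some $\lambda>\lambda_S$ has smaller transfer risk than every penalty in $(0,\lambda_S]$.
* If $\rho>1$, some $\lambda<\lambda_S$ has smaller transfer risk than every penalty in $[\lambda_S,\infty]$.

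This includes logistic pretraining. For ridge pretraining we can also remove isotropy of the designs and quantify the gap.

**Theorem 3.4 (size of the mismatch).** In a balanced problem, $\lambda_S=p\sigma_0^2/r^2$ is the unique source optimum.

1. If $0<\rho<1$, every transfer optimum satisfies $\lambda_S/\rho<\lambda^*<\infty$.
2. If $\rho>1$, the transfer optimum is unique and $\lambda^*<\lambda_S/\rho$. The unique optimum is $\lambda_S$ if $\rho=1$, and $\infty$ if $\rho\le0$.
3. We have $R_1(\lambda_S)<R_1(\infty)$ if and only if $\rho>1/2$. In contrast, $R_1(\lambda^*)<R_1(\infty)$ for every $\rho>0$.

Uniqueness for every $\rho\in(0,1)$ is more delicate, even on isotropic data.

**Theorem 3.5 (finite sample uniqueness).** There is an absolute constant $C$ with the following properties. Consider a balanced problem in which $X_0$ has i.i.d. $N(0,1)$ entries. Put $\alpha=|p-n_0|$ and $m=\max(p,n_0)$.

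1. If $\alpha\ge C$, then $\lambda^*$ is unique for every $\rho$ and every $\sigma_0>0$. It decreases continuously and strictly from $\infty$ to $0$ as $\rho$ increases from $0$ to
$$\rho_{\max}=1+\lambda_S\,\frac{m-1}{\alpha(\alpha-3)},$$
and $\lambda^*=0$ for $\rho\ge\rho_{\max}$.
2. If $n_0=p\ge C$, there are $\sigma_0>0$ and $\rho\in(0,1)$ with at least two transfer-optimal penalties.

### 3.2 Deterministic Equivalents and Asymptotics

When the target covariance is unrestricted, uniqueness tolerates a precise amount of source anisotropy.

**Theorem 3.6 (uniqueness for all target designs).** Let $X_0$ have i.i.d. $N(0,\Sigma_0)$ rows, and assume (B1).

1. For every $\Gamma\ge1$ there is $p_0$ such that the following holds. If $p\ge p_0$, $p/n_0\in[1/\Gamma,\Gamma]$, $r^2/\sigma_0^2\le\Gamma$, and $I\preceq\Sigma_0\preceq2I$, then $\lambda^*$ is unique for every $\rho$, every target design, and every $\lambda_1$.
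2. For every $K>2$ there is a sequence of problems with $I\preceq\Sigma_0\preceq KI$, fixed $r$ and $\sigma_0$, and $p/n_0\to\gamma>1$, such that for all large $p$ some $\rho\in(0,1)$ has at least two transfer-optimal penalties.

Finally, we show that $\rho=1$, the exceptional case in [7], need not be exceptional on anisotropic data. We use the aligned-signal condition of Wu and Xu [16].

**Theorem 3.7 (mismatch for identical tasks).** Let both designs have i.i.d. $N(0,\Sigma)$ rows, with $\Sigma=\operatorname{diag}(t_1,\dots,t_p)$. Assume the following as $p\to\infty$.

* The $t_j$ lie in a fixed compact interval $T\subset(0,\infty)$, and their empirical law converges to $P$.
* We have $p/n_0\to\gamma\in(1,\infty)$ and $p/n_1\to\gamma_1\in(0,\infty)$. The values $\sigma_0$ and $\lambda_1/n_1$ are fixed.
* We have $w_1=\rho w_0$ and $w_{0,j}^2=g(t_j)/p$, where $g$ is positive, continuous, nondecreasing, and not $P$-almost surely constant.

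Then $\lambda_S/n_0$ converges to some $\tau_S\in[0,\infty)$, which is positive when $\sigma_0$ is large enough. Whenever $\tau_S>0$, there are $\rho_0>1$ and $\tau'>\tau_S$ such that, for each $\rho\le\rho_0$ and any choice of transfer optima,
$$\liminf_{p\to\infty}\lambda^*/n_0\ge\tau'.$$

## 4 Conclusion

The mismatch found in [7] does not rely on isotropy or on a high-dimensional limit. The position of the reversal and the uniqueness of the optimum do depend on the geometry of the problem.

### 4.1 Practical Implications

In a balanced problem with $0<\rho<1$, the source-optimal penalty should be multiplied by more than $1/\rho$. When $\rho<1/2$, retuning the source turns negative transfer into positive transfer.

Theorem 3.7 gives a second reason to regularize more. Fine-tuning repairs errors best in the leading eigendirections, where extra shrinkage hurts the source model. It preserves more of the error in the trailing directions, where extra shrinkage helps. This may be one reason why the neural network experiments in [7] never favored weaker regularization.

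### 4.2 Scope and Future Directions

We have not computed the constant in Theorem 3.5, so small nonzero values of $|p-n_0|$ remain open. Theorem 3.3 requires isotropic designs and measures source performance by squared error of the linear predictor. The anisotropic cases of Theorems 3.4 and 3.6 average over signals. All results concern expected risk and linear predictors, and we report no experiments.

## References

1. D. Boharon and Y. Dar. Transfer learning of linear regression with multiple pretrained models: Benefiting from more pretrained models via overparameterization debiasing. arXiv:2602.16531, 2026.
2. Z. Chen and J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.
3. E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Ann. Statist.*, 2018.
4. P. J. Forrester. *Log-Gases and Random Matrices*. Princeton University Press, 2010.
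5. N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
6. T. Han, S. Bordt, H. Zhang, and S. Kakade. Weight decay improves language model plasticity. arXiv:2602.11137, 2026.
7. C. E. Hedges. Source-optimal training is transfer-suboptimal. arXiv:2511.08401, 2025.
8. K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.*, 1998.
9. X. Li, Y. Grandvalet, and F. Davoine. Explicit inductive bias for transfer learning with convolutional networks. *ICML*, 2018.
10. P. Patil, J.-H. Du, and R. J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. *ICML*, 2024. arXiv:2404.01233.
11. F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*, 2011.
12. Y. Shabanzadeh, D. Wu, and M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337, 2026.
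13. W. Stephenson, Z. Frangella, M. Udell, and T. Broderick. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*, 2021.
14. D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.
15. D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.*, 1988.
16. D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

## A Detailed Proofs

### A.1 Finite Sample Results

#### Proof of Lemma 3.1

We have $\hat\beta_1-w_1=\lambda_1M(\hat\beta_0-w_1)+MX_1^\top\epsilon_1$. The last term has conditional mean zero, and $M$ is independent of $\hat\beta_0-w_1$. Expanding the square gives the formula. Since $M$ is invertible, $H\succ0$. ∎

#### Proof of Theorem 3.2

The mean $b(\lambda)=\mathbb E\hat\beta_0(\lambda)=\mathbb E[S(S+\lambda I)^{-1}]w_0$ is bounded and continuous on $[0,\infty]$. Up to a term independent of $\lambda$,
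$$R_1=J-2\rho x,\qquad J(\lambda)=\mathbb E\|\hat\beta_0(\lambda)\|_H^2-2\langle b(\lambda),Hw_\perp\rangle,\qquad x(\lambda)=\langle b(\lambda),Hv\rangle .$$
The function $J$ is bounded below, finite on $(0,\infty]$, and lower semicontinuous by Fatou's lemma. Hence minimizers exist. After the noise is integrated out, the integrands defining $J$, $x$, and $R_0$ are analytic and locally uniformly bounded on $\operatorname{Re}\lambda>0$. So these three functions are analytic on $(0,\infty)$.

Since $Hv$ is a positive multiple of $w_0$, the derivative $x'$ is a positive multiple of $-w_0^\top\mathbb E[S(S+\lambda I)^{-2}]w_0$. This is negative because $\Sigma_0\succ0$.

*Part 1.* We use the standard monotone comparison argument [14]. Adding the two optimality inequalities gives $(\rho'-\rho)(x(\lambda')-x(\lambda))\ge0$, so $\lambda\ge\lambda'$. If $\lambda=\lambda'\in(0,\infty)$, then $J'=2\rho x'=2\rho'x'$ at that point, which is impossible. The open intervals between the smallest and largest minimizers are disjoint for different $\rho$. Hence only countably many of them are nonempty.

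*Part 2.* As $\lambda\to\infty$, dominated convergence gives $\lambda b(\lambda)\to n_0\Sigma_0w_0$ and $\lambda\,\mathbb E\|\hat\beta_0(\lambda)\|^2\to0$. Therefore
$$\lambda\big(R_0(\lambda)-R_0(\infty)\big)\to-2n_0\|\Sigma_0w_0\|^2<0.$$
So $R_0$ is nonconstant and $\lambda_S<\infty$.

For any fixed $\lambda^\circ\in(0,\infty)$, optimality gives
$$2\rho\big(x(\lambda^\circ)-x(\lambda^*)\big)\le J(\lambda^\circ)-\inf J.$$
Taking $\lambda^\circ<\lambda_S$ shows that $\lambda^*<\lambda_S$ for all large $\rho$. Taking $\lambda^\circ>\lambda_S$ shows that $\lambda^*>\lambda_S$ for all sufficiently negative $\rho$. Thus
$$\rho_c=\sup\{\rho:\text{some transfer optimum is at least }\lambda_S\}$$
is finite. By Part 1 it has the stated property.

*Part 3.* The source optima lie in $(0,\infty)$, and they form a countable set by analyticity. For fixed $w_\perp$, each of them is transfer-optimal for at most one $\rho$. So the set of exceptional targets meets every line parallel to $v$ in a countable set. This set is Borel, because the set of pairs $(w_1,\lambda)$ with $\lambda$ transfer-optimal is closed and $[0,\infty]$ is compact. By Fubini's theorem it is null. ∎

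#### Proof of Theorem 3.3

Let $L(\beta)$ be the unpenalized loss. Comparison with $\beta=0$ gives $\|\hat\beta_0\|^2\le L(0)/\lambda$. The implicit function theorem gives
$$\hat\beta_0'=-\big(\tfrac12\nabla^2L(\hat\beta_0)+\lambda I\big)^{-1}\hat\beta_0,\qquad \|\hat\beta_0'\|\le\|\hat\beta_0\|/\lambda .$$
We may therefore differentiate $R_0$ and $\Omega(\lambda)=\mathbb E\|\hat\beta_0(\lambda)\|^2$ under the expectation. The event $\hat\beta_0(\lambda)=0$ equals the event $\nabla L(0)=0$, which has probability less than one. Hence $\Omega'<0$ on $(0,\infty)$.

Let $O=2w_0w_0^\top/\|w_0\|^2-I$. Replacing $X_0$ by $X_0O$ preserves the law of the source data and maps $\hat\beta_0$ to $O\hat\beta_0$. So $\mathbb E\hat\beta_0$ is a multiple of $w_0$, and $\langle\mathbb E\hat\beta_0,w_1\rangle=\rho\langle\mathbb E\hat\beta_0,w_0\rangle$. Rotational invariance of the target design gives $H=hI$ with $h>0$. By Lemma 3.1,
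$$R_1=h\big[\rho R_0+(1-\rho)\Omega\big]+\text{const}.$$
If $0<\rho<1$, this shows that $R_1\ge R_1(\lambda_S)$ on $(0,\lambda_S]$, while $R_1'(\lambda_S)=h(1-\rho)\Omega'(\lambda_S)<0$. If $\rho>1$, then $R_1\ge R_1(\lambda_S)$ on $[\lambda_S,\infty]$, while $R_1'(\lambda_S)>0$. ∎

#### Proof of Theorem 3.4

Define a finite nonzero measure on $(0,\infty)$ by $\nu(B)=\mathbb E\operatorname{Tr}[H\mathbf 1_B(S)]$. Its first moment is finite. Under either balance condition,
$$R_1(\lambda)-R_1(\infty)=\frac{r^2}{p}\int\left[\frac{s^2+\lambda_Ss}{(s+\lambda)^2}-\frac{2\rho s}{s+\lambda}\right]\nu(ds),\qquad \lambda_S:=\frac{p\sigma_0^2}{r^2}.\tag{1}$$
Under (B1), this follows by averaging over the signals in Lemma 3.1. Under (B2), it follows because $H$ and the expectation of every bounded function of $S$ are multiples of $I$. The value at $\lambda=0$ is the limit, by monotone convergence.

We use the following notation from now on:
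$$D=\lambda\frac d{d\lambda},\qquad q=\frac{\lambda}{s+\lambda},\qquad f(\lambda)=\int q(1-q)\,d\nu .$$
Let $\mathbb E_\lambda$ denote the average under the probability measure $q(1-q)\nu/f$, and let $\bar q=\mathbb E_\lambda q\in(0,1)$. Since $Dq=q(1-q)$, we have $D\log f=1-2\bar q$ and $D\bar q=\mathbb E_\lambda[q(1-q)]-2\operatorname{Var}_\lambda q$. Equivalently,
$$D\bar q=\bar q(1-\bar q)-3\operatorname{Var}_\lambda q=3\,\mathbb E_\lambda[q(1-q)]-2\bar q(1-\bar q).\tag{2}$$
Differentiating (1) gives
$$DR_1=\frac{2r^2}{p}f(\lambda)\big(\rho-A(\lambda)\big),\qquad A(\lambda)=1-\bar q+\bar q\,\frac{\lambda_S}{\lambda}.\tag{3}$$

For $\lambda\ne\lambda_S$, the number $A(\lambda)$ lies strictly between $1$ and $\lambda_S/\lambda$. When $\rho=1$, the unique minimizer is therefore $\lambda_S$. The same calculation with $\Sigma_0$ in place of $H$ identifies the source optimum. When $\rho\le0$, we have $DR_1<0$ everywhere.

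If $0<\rho<1$, then $A>\rho$ on $(0,\lambda_S/\rho]$, so $\lambda^*>\lambda_S/\rho$. If $\rho>1$, then $A<\rho$ on $[\lambda_S/\rho,\infty)$, so $\lambda^*<\lambda_S/\rho$.

By (2), $D\log\bar q<1$, so $\bar q/\lambda$ is decreasing. Hence $A=1+(\lambda_S-\lambda)\bar q/\lambda$ is strictly decreasing on $(0,\lambda_S]$. This proves uniqueness for $\rho>1$.

As $\lambda\to\infty$, dominated convergence gives $\lambda f\to\int s\,d\nu$ and $\lambda\int q(1-q)^2d\nu\to0$. Thus $\bar q\to1$ and $A\to0$. For $\rho>0$ the risk is eventually strictly increasing, so $R_1(\lambda^*)<R_1(\infty)$. Finally, at $\lambda=\lambda_S$ the integrand in (1) is $(1-2\rho)s/(s+\lambda_S)$. This completes Part 3. ∎

Both uniqueness theorems rest on the next lemma. Write $\nu_k=\int s^k\,d\nu$.

**Lemma A.1.** In a balanced problem the following hold.

* (a) If $D\bar q>0$ on $[\lambda_S,\infty)$, then $A$ is strictly decreasing on $(0,\infty)$, and $\lambda^*$ is unique for every $\rho$.
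* (b) If $DA(\lambda^\circ)>0$ at some $\lambda^\circ>\lambda_S$, then some $\rho\in(0,1)$ has at least two transfer optima.
* (c) We have $D\bar q>0$ for $\lambda>2\nu_3/\nu_2$, and also for $\lambda<\nu_{-2}/(2\nu_{-3})$, whenever the moments involved are finite.

*Proof.* (a) The interval $(0,\lambda_S]$ was treated above. On $[\lambda_S,\infty)$, use $A=1-(1-\lambda_S/\lambda)\bar q$. Uniqueness then follows from (3).

(b) Suppose the optimum is unique for every $\rho\in[0,1]$. It lies in $[\lambda_S,\infty]$, where (1) is jointly continuous in $(\rho,\lambda)$. So it is a continuous function of $\rho$, running from $\infty$ to $\lambda_S$, and it takes the value $\lambda^\circ$. But by (3), a critical point at $\lambda^\circ$ is a strict local maximum.

(c) The ratio $\mathbb E_\lambda[q(1-q)]/(1-\bar q)$ is the mean of $q$ under the law proportional to $s^2(s+\lambda)^{-3}\nu$. Since $(s+\lambda)^{-3}$ decreases in $s$, the mean of $s$ under this law is at most $\nu_3/\nu_2$. By Jensen's inequality, the ratio is at least $\lambda/(\lambda+\nu_3/\nu_2)>2/3$. Now apply (2). The second claim follows from the substitution $(s,\lambda)\mapsto(1/s,1/\lambda)$, which exchanges $q$ and $1-q$. ∎

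To apply (b), note that
$$DA=-(1-\lambda_S/\lambda)\,D\bar q-(\lambda_S/\lambda)\,\bar q.\tag{4}$$
The function $\bar q$ does not depend on $\sigma_0$. So if $D\bar q<0$ at some point, then (b) applies for all sufficiently small $\sigma_0$.

#### Proof of Theorem 3.5

Put $n=\min(p,n_0)$, so that $m=n+\alpha$. By rotational invariance, $\nu$ is a multiple of the expected eigenvalue counting measure of an $n\times n$ Wishart matrix with $m$ degrees of freedom. The multiple does not affect $\bar q$, so we take it to be one. The eigenvalues have density proportional to
$$\prod_i s_i^{(\alpha-1)/2}e^{-s_i/2}\prod_{i<j}|s_i-s_j|$$
(see [4]). Since $D^2\log f=-2D\bar q$, we must decide whether $\log f$ is concave in $\log\lambda$.

**Step 1: an exact differential equation.** We use the loop equation method [8]. For $\operatorname{Re}\lambda>0$, set
$$q_i=\frac{\lambda}{s_i+\lambda},\qquad Q=\sum_iq_i,\qquad F=\mathbb EQ,\qquad V=\mathbb E|Q-F|^2 .$$
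Then $DF=f$. Integrate by parts in each $s_i$ against $s_i/(s_i+\lambda)$. The boundary terms vanish for all $\alpha\ge0$. For bounded smooth $\Phi$ with bounded derivatives, we obtain
$$\mathbb E\Big[\Phi\Big(Q^2+\sum_iq_i^2+(\alpha-1+\lambda)Q-n\lambda\Big)\Big]=-2\lambda\,\mathbb E\sum_i(1-q_i)\,\partial_i\Phi.\tag{5}$$
Take $\Phi=1$ and use $\mathbb E\sum_iq_i^2=F-f$. With $Y=2F+\alpha+\lambda$ and $N=m+n-1$, the result is
$$Y^2-2DY=U^2-4\,\mathbb E(Q-F)^2,\qquad U^2:=\lambda^2+2N\lambda+\alpha^2.\tag{6}$$

Next take $\Phi=\overline{Q-F}$. We have $|1-q_i|\le1$ and $|q_i|^2\le\operatorname{Re}q_i$. So the right side of (5) has modulus at most $2\operatorname{Re}F$. The left side equals
$$\mathbb E\big[|Q-F|^2(Q+F+\alpha-1+\lambda)\big]+\mathbb E\Big[\Phi\sum_iq_i^2\Big].$$
The first term has real part at least $(\operatorname{Re}F+\alpha-1)V$. The second has modulus at most $\mathbb E[|Q-F|\operatorname{Re}Q]\le\sqrt V\operatorname{Re}F+V$. Hence
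$$(\operatorname{Re}F+\alpha-2)\,V\le(2+\sqrt V)\operatorname{Re}F.$$
In particular,
$$V\le4\ \text{ if }\alpha\ge2,\qquad V\le11\ \text{ if }\alpha=0\text{ and }\operatorname{Re}F\ge4.\tag{7}$$

**Step 2: extreme penalties and thin matrices.** Assume $\alpha\ge10$. The classical Wishart and inverse Wishart moments (for the latter, see [15]) give $\nu_1=mn$, $\nu_2=mn(m+n+1)$, and
$$\frac{\nu_3}{\nu_2}=\frac{m^2+n^2+3mn+3m+3n+4}{m+n+1}\le5m,$$
$$\frac{\nu_{-2}}{\nu_{-1}}=\frac{m-1}{\alpha(\alpha-3)},\qquad \frac{\nu_{-3}}{\nu_{-2}}=\frac{N}{(\alpha+1)(\alpha-5)}\le\frac{4m}{\alpha^2}.$$
By Lemma A.1(c), it remains to prove $D\bar q>0$ on
$$\mathcal I=\big[\alpha^2/(8m),\ 10m\big].$$

Suppose first that $n\le\delta m$, where $\delta\le1/2$. Then $\lambda/m\in[1/32,10]$ on $\mathcal I$, and
$$n^{-1}\int(s/m-1)^2\,d\nu=(n+1)/m\le2\delta.$$
On this range $q$ is uniformly Lipschitz in $s/m$, and $f/n$ is bounded below for small $\delta$. So $\mathbb E_\lambda\big(q-\lambda/(m+\lambda)\big)^2=O(\delta)$. By (2), $D\bar q>0$ once $\delta$ is a sufficiently small absolute constant. Fix such a $\delta$.

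**Step 3: the main range.** Now let $n>\delta m$. All implied constants below are absolute. Factor $U=\sqrt{\lambda+s_-}\sqrt{\lambda+s_+}$, where
$$s_\pm=N\pm\sqrt{(2n-1)(2m-1)}.$$
Both $s_+$ and $s_+-s_-$ are of order $m$, and $s_-=\alpha^2/s_+$.

When $|\arg\lambda|\le\pi/3$, the numbers $q_i$, $Y$, and $U$ lie in the same sector. Therefore
$$|Y+U|\ge\tfrac12(|Y|+|U|),\qquad |U|\ge\alpha,\qquad |DY|\le4\operatorname{Re}F+2\operatorname{Re}\lambda\le2|Y|.$$
By (6) and (7), $|Y^2-U^2|\le4|Y|+16$. Thus $Z=Y-U$ is $O(1)$ on this sector.

Cauchy's estimate in the variable $\log\lambda$ gives $DZ=O(1)$ for $|\arg\lambda|\le\pi/4$. There (6) reads $2UZ=2DU+O(1)$, so
$$Z=D\log U+O(1/|U|).$$
Since $|D\log U|\le1$, the modulus $|U|$ changes by a bounded factor on the discs used in Cauchy's estimate. Applying the estimate again gives, for $|\arg\lambda|\le\pi/5$,
$$2f=DY-\lambda=f_0+\psi+O(1/|U|),\tag{8}$$
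where
$$f_0=DU-\lambda=\frac{\lambda(s_+-s_-)^2}{2U\big(\sqrt{\lambda+s_+}+\sqrt{\lambda+s_-}\big)^2},\qquad \psi=D^2\log U=\frac12\sum_\pm\frac{\lambda s_\pm}{(\lambda+s_\pm)^2}.$$
For real $\lambda$, each $\sqrt{\lambda+s_\pm}$ is log-convex in $\log\lambda$, and hence so is their sum. It follows that
$$D^2\log f_0\le-\psi,\qquad 0<\psi\le1/4.$$

Fix $\lambda\in\mathcal I$ and consider the disc $|\log\lambda'-\log\lambda|\le1/2$. On this disc, $|U(\lambda')|$ and $|f_0(\lambda')|$ are of order $\sqrt{\lambda m}$, which is at least $\alpha/3$. Also $|\psi(\lambda')|=O(\psi(\lambda))$. The $s_-$ term of $\psi$ shows that $\alpha^2/(\lambda m)=O(\psi(\lambda))$. So (8) gives
$$\frac{2f(\lambda')}{f_0(\lambda')}=1+O\Big(\frac{\psi(\lambda)}{\sqrt{\lambda m}}+\frac1{\lambda m}\Big)=1+O\Big(\frac{\psi(\lambda)}\alpha\Big).$$
For large $\alpha$ we may take the logarithm and apply Cauchy's estimate once more. This yields
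$$D^2\log f(\lambda)\le-\psi(\lambda)\big(1-O(1/\alpha)\big)<0\qquad\text{for }\alpha\ge C.$$

Thus $D\bar q>0$ everywhere, and Lemma A.1(a) applies. Since $A(0+)=1+\lambda_S\nu_{-2}/\nu_{-1}=\rho_{\max}$ and $A(\infty)=0$, Part 1 follows from (3).

**Step 4: square designs.** Let $\alpha=0$. By (4) and Lemma A.1(b), it suffices to show that $\log f$ is not concave in $\log\lambda$ when $n$ is large. Suppose that it is concave for infinitely many $n$.

Substitute $\lambda=z^2/(2N)$, so that $D=\frac z2\frac d{dz}$. For real $\lambda$ we have $0\le DY\le Y$, and (6) gives $Y\le2+\sqrt{z^2+\lambda^2}$. In the right half-plane, $|q_i(\lambda)|\le\sqrt2\,q_i(|\lambda|)$. By Montel's theorem, a subsequence of the functions $Y$ converges with all derivatives on $z>0$. The limit, which we again call $Y$, satisfies
$$Y^2-2DY=z^2-4V,\qquad V\ge0,\qquad 0\le DY\le Y.\tag{9}$$

We claim that $V\le11$ for $z\ge12$. Adding two degrees of freedom increases the Wishart eigenvalues. So $F\ge\tilde F$, where $\tilde F$ is the corresponding function for $\alpha=2$. By (6) and (7), $(2\tilde F+2+\lambda)^2\ge z^2-16$. Thus $F\ge4$ for $z\ge12$ and large $n$, and (7) proves the claim.

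It follows from (9) that $Y/z\to1$ as $z\to\infty$. The function $DY$ is a limit of the functions $2f$, so it is log-concave in $\log\lambda$. It is analytic and not identically zero, hence positive. Therefore $D\log DY$ decreases to a limit, and $Y\sim z$ forces this limit to be $1/2$. So $2DY/z$ is nondecreasing, and its limit must be $1$.

Hence $2DY\le z$, which means that $Y-z$ is nonincreasing. By (9),
$$Y-z=\frac{2DY-4V}{Y+z}\to\frac12,$$
so $Y\ge z+1/2$. Then $Y^2-2DY\ge z^2+1/4$, which contradicts $V\ge0$. ∎

### A.2 Deterministic Equivalents and Asymptotics

We use two published results. Let $X$ have $n$ i.i.d. $N(0,\Sigma)$ rows, where the spectrum of $\Sigma$ lies in a fixed compact subset of $(0,\infty)$. Let $p/n\to\gamma\in(0,\infty)$, fix $\tau>0$, and let $\mu>0$ solve
$$\tau=\mu\big(1-n^{-1}\operatorname{Tr}[\Sigma(\Sigma+\mu I)^{-1}]\big).$$
Theorem 1 of [11], applied to rank-one test matrices and combined with bounded convergence, gives
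$$\big\|\mathbb E[X^\top X(X^\top X+n\tau I)^{-1}]-\Sigma(\Sigma+\mu I)^{-1}\big\|_{\rm op}\to0.\tag{10}$$
Next let $\hat\beta$ be the ridge estimator with penalty $n\tau$, signal $w$, and noise variance $\sigma^2\ge0$. Let $w$ and $w'$ be bounded, and let $B\succ0$ be bounded with bounded inverse. Proposition 1 of [10] (see also Theorem 1 of [12]) gives
$$\mathbb E\|\hat\beta-w'\|_B^2=\|\Sigma(\Sigma+\mu I)^{-1}w-w'\|_B^2+\frac{\sigma^2+\mu^2w^\top Ww}{n-\operatorname{Tr}[\Sigma W]}\operatorname{Tr}[BW]+o(1),\tag{11}$$
where $W=\Sigma(\Sigma+\mu I)^{-2}$. The left side depends on the noise only through $\sigma^2$, so the noise may be taken Gaussian. The bound $\|\hat\beta\|^2\le\|y\|^2/(n\tau)$ then supplies the uniform integrability needed to take expectations.

#### Proof of Theorem 3.6

**Step 1: the limit of $D\bar q$.** Let $P$ be the spectral law of $\Sigma_0$, and let $P_H(B)=\operatorname{Tr}[H\mathbf 1_B(\Sigma_0)]/\operatorname{Tr}H$. Consider a sequence along which $p/n_0\to\gamma$ and both laws converge. We use the same letters for the limits. With $\lambda=n_0\tau$, (10) gives
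$$\frac1{\operatorname{Tr}H}\int(1-q)\,d\nu\to\int\frac t{t+\mu}\,dP_H(t),\qquad \tau=\mu\Delta,\quad \Delta=1-\gamma\int\frac t{t+\mu}\,dP(t).$$
The left side is analytic and bounded on $\operatorname{Re}\tau>0$, so its derivatives converge locally uniformly. Hence $\bar q$ and $D\bar q$ also converge locally uniformly for $\tau>0$.

In this proof a prime denotes $d/d\log\mu$. Let $x$ and $y$ be the quantity $\bar q$ formed with $(\nu,\lambda)$ replaced by $(P_H,\mu)$ and $(P,\mu)$ respectively. Both satisfy (2). Put
$$e=\frac{d\log\mu}{d\log\tau}=\frac{\Delta}{\Delta+\Delta'}\in(0,1),\qquad d=1-2e(1-y).$$
From $\Delta''=(1-2y)\Delta'$ we get $e'=(1-e)d$. The limit of $f/\operatorname{Tr}H$ is $e\int\mu t(t+\mu)^{-2}dP_H$. Its logarithmic derivative gives $1-2\bar q=e'+e(1-2x)$. Therefore, in the limit, $\bar q=ex+e(1-e)(1-y)$ and
$$\bar q'=(1-e)\,d\,(d+x-y)+ex'-e(1-e)y'.\tag{12}$$

**Step 2: positivity for spectra in $[1,2]$.** Here $\mu/(t+\mu)$ lies between $a=\mu/(2+\mu)$ and $b=\mu/(1+\mu)$. So $x,y\in[a,b]$. The gap $c=b-a$ satisfies
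$$c=a(1-b)=\tfrac12b(1-a),\qquad a(1-a)=c(1+a),\qquad b(1-b)=c(2-b).$$
Write $x=a+\theta c$. A variable in $[a,b]$ with mean $x$ has variance at most $\theta(1-\theta)c^2$. By (2),
$$\begin{aligned}x'&\ge(1-\theta)a(1-a)+\theta b(1-b)-2\theta(1-\theta)c^2\\&=c\big[1+(1-\theta)a+\theta(1-b)-2\theta(1-\theta)a(1-b)\big]\ \ge\ c\ \ge\ \tfrac12y(1-y).\end{aligned}$$
We also have $y'\le y(1-y)$ and $e/(1-e)\ge4e-1$. Substituting into (12),
$$\frac{\bar q'}{1-e}\ge d(d+x-y)+\big(e-\tfrac12\big)y(1-y)=d^2+d\big(x-\tfrac32y\big)+\tfrac12y^2 .$$
Since $b\le2a$, we have $y/2\le x\le2y$, so $|x-\frac32y|\le y$. The right side is thus at least $y^2/4>0$.

**Step 3: proof of Part 1.** Suppose the claim fails for arbitrarily large $p$. By Lemma A.1(a), each failure gives a point $\tau_p\ge\lambda_S/n_0\ge\Gamma^{-2}$ at which $D\bar q\le0$. We have
$$\nu_2\ge\operatorname{Tr}[H(\mathbb ES)^2]\ge n_0^2\operatorname{Tr}H,\qquad \nu_3\le\mathbb E\|S\|_{\rm op}^3\operatorname{Tr}H=O_\Gamma(n_0^3)\operatorname{Tr}H.$$
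So $\tau_p$ is bounded, by Lemma A.1(c). Pass to a subsequence on which $\tau_p$, $p/n_0$, $P$, and $P_H$ converge. The limit has $\bar q'\le0$, contradicting Step 2.

**Step 4: proof of Part 2.** First evaluate (12) at $\gamma=1$, $P=\delta_1$, and $P_H=\delta_K$. Then
$$y=\frac\mu{1+\mu},\qquad x=\frac\mu{K+\mu},\qquad e=\frac1{2-y},\qquad d=\frac y{2-y},$$
and so
$$\bar q'=\Big(\frac1{2K}-\frac14\Big)\mu+O(\mu^2).$$
Fix a small $\mu$ at which this is negative. The inequalities $\bar q'<0$ and $\Delta>0$ hold uniformly under small perturbations of $(\gamma,P,P_H)$.

Take $\gamma$ slightly above $1$. Let $\Pi$ be a projection of rank $\lfloor\varepsilon p\rfloor$, and set
$$\Sigma_0=I+(K-1)\Pi,\qquad \Sigma_1=\Pi+\varepsilon^2I.$$
Use a Gaussian target design with $n_1=p$. Since $\|I-\lambda_1M\|_{\rm op}\le\|X_1\|_{\rm op}^2/\lambda_1$, we have $\|H-\Sigma_1\|_{\rm op}=O(n_1/\lambda_1)$. Choose $\varepsilon$ small, and then choose $\lambda_1/n_1$ to be a large constant. This places $P$ and $P_H$ in the required neighborhoods of $\delta_1$ and $\delta_K$.

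By Step 1, there is a fixed $\tau$ at which $D\bar q$ is negative and bounded away from zero for all large $p$. By (4), $DA>0$ there for a sufficiently small fixed $\sigma_0$. Lemma A.1(b) finishes the proof. ∎

#### Proof of Theorem 3.7

**Step 1: the limiting risks.** Apply (11) to the target design with $\sigma=0$, $B=\Sigma$, and $w=w'$ an arbitrary sequence of unit vectors. The left side is $w^\top Hw$. Hence
$$\|H-c\,\Sigma(\Sigma+\mu_1I)^{-2}\|_{\rm op}\to0$$
for some constants $c,\mu_1>0$.

Write $\langle\cdot\rangle$ for integration in $t$ against $P$. As $\tau=\lambda/n_0$ increases over $[0,\infty)$, the source parameter $\mu$ increases over $[\mu_0,\infty)$, where $\mu_0>0$. Define
$$\omega(\mu)=\gamma\,\frac{\sigma_0^2+\mu^2\langle gt/(t+\mu)^2\rangle}{1-\gamma\langle t^2/(t+\mu)^2\rangle},\qquad \mathcal R_k(\mu,\rho)=\Big\langle k\Big[g\Big(\frac t{t+\mu}-\rho\Big)^2+\frac{\omega t}{(t+\mu)^2}\Big]\Big\rangle .$$
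The denominator is positive because $\gamma\langle t/(t+\mu)\rangle\le1$. By (11), $R_0$ converges to $\mathcal R_k(\mu,1)$ with $k(t)=t$, and this limit equals $\omega/\gamma-\sigma_0^2$. Up to an additive constant, $R_1$ converges to $c\,\mathcal R_k(\mu,\rho)$ with $k(t)=t/(t+\mu_1)^2$.

The convergence is uniform on $\tau\in[0,\infty]$. To see this, we use the following bound for a standard Gaussian $n_0\times p$ matrix $G$ with $p\ge n_0+4$ ([2]; see [5, Proposition 10.4]):
$$\Pr\Big(\|G^+\|_{\rm op}\ge\frac{3u\sqrt p}{p-n_0+1}\Big)\le u^{-(p-n_0+1)},\qquad u\ge1.$$
Since $\gamma>1$, every fixed inverse moment of the smallest nonzero eigenvalue of $S/n_0$ is bounded for large $p$. So $\hat\beta_0$ and $d\hat\beta_0/d\tau$ are uniformly bounded in $L^2$. Also $\mathbb E\|\hat\beta_0\|^2=O(1/\tau)$. The risks are therefore equicontinuous on $[0,\infty]$. It remains to locate the minimizers of the limits.

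**Step 2: a sign inequality.** Put $\varphi(t)=t^2(g(t)\mu-\omega)/(t+\mu)^3$. Direct differentiation gives
$$\partial_\mu\mathcal R_k=2\Big\langle\frac kt\,\varphi\Big\rangle+\omega'\Big\langle\frac{kt}{(t+\mu)^2}\Big\rangle+2(\rho-1)\Big\langle\frac{kgt}{(t+\mu)^2}\Big\rangle,\tag{13}$$
where $\omega'=d\omega/d\mu$. Taking $k(t)=t$ and $\rho=1$ gives
$$\big(1-\gamma\langle t^2/(t+\mu)^2\rangle\big)\,\omega'=2\gamma\langle\varphi\rangle.$$
So $\omega'$ has the sign of $\langle\varphi\rangle$.

We claim that, for every positive and strictly decreasing function $\theta$ on $T$,
$$\langle\varphi\rangle\le0\quad\Longrightarrow\quad\langle\theta\varphi\rangle<0.\tag{14}$$
Since $g$ is nondecreasing, there is $t_*\in T$ with $(t-t_*)\varphi(t)\ge0$ on $T$. Hence $\langle\theta\varphi\rangle\le\theta(t_*)\langle\varphi\rangle$, which proves (14) when $\langle\varphi\rangle<0$. If $\langle\varphi\rangle=0$, then $\varphi$ takes both signs with positive probability, because $g$ is not almost surely constant. The inequality is then strict.

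**Step 3: the minimizers.** At any zero of $\langle\varphi\rangle$ we have $\omega'=0$, and (14) gives
$$\partial_\mu\langle\varphi\rangle=\Big\langle\frac{gt^2}{(t+\mu)^3}\Big\rangle-3\Big\langle\frac{\varphi}{t+\mu}\Big\rangle>0.$$
So $\langle\varphi\rangle$ has at most one zero. It is positive for large $\mu$, because $\omega$ is bounded. The limiting source risk therefore has a unique minimizer $\mu_S\in[\mu_0,\infty)$, and $\lambda_S/n_0$ converges to the corresponding $\tau_S$. If $\gamma\sigma_0^2>\mu_0\max g$, then $\varphi<0$ at $\mu_0$, so $\tau_S>0$.

Suppose $\tau_S>0$. Then $\langle\varphi\rangle\le0$ and $\omega'\le0$ on $[\mu_0,\mu_S]$. For the transfer risk, $k(t)/t=(t+\mu_1)^{-2}$ is strictly decreasing. By (13) and (14), $\partial_\mu\mathcal R_k(\mu,1)<0$ on this compact interval.

By continuity there are $\mu'>\mu_S$ and $\rho_0>1$ with $\partial_\mu\mathcal R_k(\mu,\rho_0)<0$ on $[\mu_0,\mu']$. The right side of (13) increases with $\rho$, so the same inequality holds for all $\rho\le\rho_0$. Every minimizer of the limiting transfer risk is thus at least $\mu'$. Uniform convergence gives the claim, with $\tau'$ the penalty corresponding to $\mu'$. ∎
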